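# The Directed Dominating Set Problem under Arc Noise: Exact Ratio of the Hybrid Algorithm and Failure of Belief Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Habibulla, Zhao and Zhou constructed dominating sets of digraphs by a greedy algorithm, by a hybrid of greedy and generalized leaf removal, and by belief-propagation decimation. Their random test instances were random graphs with randomly directed edges. We keep the randomness of the directions but let an adversary choose the graph: each arc of an arbitrary oriented graph of maximum degree $\Delta$ is reversed independently with a fixed probability $p\le 1/2$. As $\Delta\to\infty$, the worst ratio to the optimum that the greedy and hybrid algorithms attain with high probability is exactly
$$\Bigl(1+\frac{\ln(1/p)}{1-p}\Bigr)\ln\ln\Delta\pm O(\ln\ln\ln\Delta).$$
For uniformly random directions the constant is $1+\ln 4$. Noise gives no such protection to belief-propagation decimation. We construct $N$-vertex instances on which its ratio is $\Omega(\sqrt N/\ln^{3/2}N)$ with high probability, for every re-weighting parameter $0<x\le\frac12\ln(N/\ln N)$, even if it is supplied with exact marginal probabilities.

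## 1 Introduction

A vertex set $\Gamma$ dominates a digraph $D$ if every vertex outside $\Gamma$ has a predecessor in $\Gamma$. We write $\gamma=\gamma(D)$ for the size of a minimum dominating set (MDS). When out-degrees are at most $\Delta$, the greedy algorithm finds a dominating set of size at most $(1+\ln(\Delta+1))\gamma$ [3,4]. The leading term is tight for this algorithm [3,5], and improving it on general digraphs is NP-hard [6].

Habibulla, Zhao and Zhou [1], extending [2], compared the greedy algorithm (Greedy) with two others. The first (Hybrid) interleaves it with generalized leaf removal (GLR). The second is belief-propagation decimation (BPD), which performed best on their random instances. Those instances were made by drawing a random undirected graph and directing each edge at random. We ask how much of this performance is guaranteed by the random directions alone.

Fix $p\in(0,1/2]$, and put
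$$\bar p=1-p,\qquad \kappa=\frac{\ln(1/p)}{1-p}\ge 1 .$$
An adversary chooses an oriented graph $D_0$, that is, a digraph with at most one arc on each vertex pair. The input $D$ is obtained by reversing each arc independently with probability $p$. The case $p=1/2$ is a uniformly random orientation of an arbitrary graph, and there $\kappa=\ln4$.

In Sec. 2 we show that the guarantee for Greedy and Hybrid improves from $\ln\Delta$ to $(1+\kappa)\ln\ln\Delta$, up to lower-order terms (Theorem 1). We then construct an example showing that it cannot be improved further (Theorem 2). In particular, leaf removal does not change the leading constant. In Sec. 3 we show that BPD can have ratio $N^{1/2-o(1)}$ in the same model when its parameter satisfies $x\le\frac12\ln(N/\ln N)$ (Theorem 3). This range contains, for large $N$, the fixed values $x=8$ and $x=10$ used in [1]. The experimental ranking of the algorithms is thus reversed. None of these results needs a complexity assumption.

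The model is in the tradition of semi-random and smoothed analysis [7,8]. The closest published analysis of Greedy that we know is by Arpino, Dmitriev and Grometto [9]. They obtain constant ratios, over a wide parameter range, for hitting set with independent and identically distributed incidences; see also [10] for maximum coverage. Dominating sets of a random subgraph of an arbitrary graph are studied in [11], where a logarithmic ratio is achieved by a distributed algorithm.

We borrow four ideas:

- Lemma 2 refines the first-moment argument of Erdős for tournaments [12], which is also used in [9].
- Duplicating vertices so that a construction survives noise follows Reichman and Shinkar [13].
- The intervals in Sec. 2.2 adapt the classical bad examples for Greedy [3,5].
- Coja-Oghlan [14] defeats BPD on random formulas by showing that its messages stay near their trivial values. Sec. 3 follows the same plan.

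As in [1], $\partial i^+$ and $\partial i^-$ are the sets of predecessors and successors of vertex $i$. A vertex *covers* itself and its successors. The vertices of the set $\Gamma$ under construction are *occupied*, and the vertices they cover are *observed*. The *impact* of a vertex is the number of unobserved vertices it covers. Implicit constants may depend on $p$. We use the Chernoff bound for a sum $Z$ of independent indicators in the form
$$\Pr\bigl(|Z-\mathbb EZ|\ge\delta\,\mathbb EZ+t/\delta\bigr)\le2e^{-t}\qquad(0<\delta\le1,\ t>0).\tag{1}$$

## 2 Generalized Leaf Removal and the Hybrid Algorithm

Greedy repeatedly occupies a vertex of maximum impact, breaking ties uniformly at random. We call this a *greedy move*. Hybrid makes a greedy move only when none of the following GLR rules applies to the current digraph [1].

*Rule 1.* Occupy an unobserved vertex that has no predecessor.

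*Rule 2.* If an unobserved vertex has exactly one predecessor and no unobserved successor, occupy that predecessor.

*Rule 3.* If an observed, unoccupied vertex has exactly one unobserved successor, delete the arc to it.

It is convenient to describe Hybrid without deleting arcs. Occupying $v$ is a *forced move on account of $j$* if $j$ is unobserved, $v$ covers $j$, and every other vertex covering $j$ has impact $1$ in $D$.

**Lemma 1.** *Every vertex occupied by Hybrid is occupied by a greedy or a forced move in $D$. Any sequence of such moves contains at most $\gamma$ forced moves. Once at most $U$ vertices are unobserved, where $U\ge\gamma$, at most $\gamma(2+\ln(U/\gamma))$ further greedy moves occur.*

*Proof.* After Rule 3 deletes $(l,m)$, vertex $l$ has impact $1$ in $D$ for as long as $m$ is unobserved. Hence Rules 1 and 2 make forced moves. The deletions only change some impacts from $1$ to $0$. They therefore preserve the maximum impact, and they preserve the set of maximizers when that maximum is at least $2$.

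Let $S$ be a smallest set that completes $\Gamma$ to a dominating set. Before a forced move on account of $j$, some vertex of $S$ covers $j$. That vertex either is $v$ or can be replaced by $v$. So a forced move lowers the optimal completion size by one, and no move raises it.

Finally, a greedy move observes at least a fraction $1/\gamma$ of the unobserved vertices. After $\lceil\gamma\ln(U/\gamma)\rceil$ greedy moves at most $\gamma$ remain, and each further move observes at least one. ∎

### 2.1 The approximation ratio

The upper bound holds in a wider model, which also includes random arc deletion.

**Theorem 1.** *Let $D$ be a random digraph on $N$ vertices with out-degrees at most $\Delta$, where $\Delta\ge16$. Suppose that the states of distinct vertex pairs are independent and that each arc is present with probability at most $1-p$. With probability at least $1-2/N$, every run of Greedy or Hybrid, with any tie-breaking, returns at most*
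$$\bigl((1+\kappa)\ln\ln\Delta+O(\ln\ln\ln\Delta)\bigr)\,\gamma(D)$$
*vertices.*

The reason is that noise makes every small dominating set redundant. If many vertices are still unobserved, an MDS covers them many times on average, so one of its vertices has unusually large impact. Put $\lambda=1+\ln(\Delta+1)$ and $A=3e^{2\kappa}$.

**Lemma 2.** *With probability at least $1-2/N$, the following holds for every integer $s\ge N/(\Delta+1)$ and all disjoint sets $\Gamma,B$, each of size at most $s$, whose union dominates $D$. Let $R$ be the set of vertices outside $B$ that $\Gamma$ does not cover. If $r=|R|\ge A\lambda s$, then the number of arcs from $B$ to $R$ is at least*
$$\frac r\kappa\ln\frac r{A\lambda s}.$$

*Proof.* Fix $s,\Gamma,B$ and expose all vertex pairs meeting $\Gamma$. This determines $R$. For $j\in R$, let $X_j$ be the number of arcs from $B$ to $j$. These variables depend on disjoint sets of unexposed pairs, so they are independent.

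Assume $r\ge A\lambda s$, and define $\theta$ and $b$ by $\theta=3\lambda s/r=e^{-\kappa b}$. Then $b\ge2$, $\theta\le e^{-2}$ and $b\theta\le1$.

Let $\mu=\mathbb EX_j$. Since $1-t\ge e^{-\kappa t}$ on $[0,\bar p]$, we have $\Pr(X_j=0)\ge e^{-\kappa\mu}$. Also $e^{-\kappa\mu}=\theta e^{\kappa(b-\mu)}\ge\theta(b-\mu)$. Therefore
$$\mathbb E\bigl[\mathbf 1_{X_j\ge1}(1-\theta)^{X_j}\bigr]\le e^{-\theta\mu}-e^{-\kappa\mu}\le e^{-\theta\mu}\bigl(1-e^{-\kappa\mu}\bigr)\le e^{-\theta\mu-e^{-\kappa\mu}}\le e^{-\theta b}.$$
If $\Gamma\cup B$ dominates, then every $X_j\ge1$. By Markov's inequality and $-\ln(1-\theta)\le\theta+\theta^2$,
$$\Pr\Bigl(\text{all }X_j\ge1,\ \sum_jX_j\le(b-2)r\Bigr)\le e^{r[(b-2)(\theta+\theta^2)-\theta b]}\le e^{-\theta r}=e^{-3\lambda s}.$$
The quantity $(b-2)r$ is the bound in the statement.

There are at most $e^{\lambda s}$ vertex sets of size at most $s$, hence at most $e^{2\lambda s}$ pairs $(\Gamma,B)$. With $s_0=\lceil N/(\Delta+1)\rceil$, the total failure probability is at most $\sum_{s\ge s_0}e^{-\lambda s}\le2e^{-\lambda s_0}\le2/N$. ∎

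*Proof of Theorem 1.* Assume the event of Lemma 2. Let $S$ be an MDS, so that $\gamma=|S|\ge N/(\Delta+1)$, and set $s=\lceil\kappa\gamma\ln\lambda\rceil+\gamma$. By Lemma 1, $|\Gamma|\le s$ throughout the first $\lceil\kappa\gamma\ln\lambda\rceil$ greedy moves.

Let $U$ be the number of unobserved vertices and put $y=\ln(U/(3A\lambda s))$. While $y\ge0$, apply Lemma 2 with $B=S\setminus\Gamma$. Here $r\ge U-\gamma\ge U/2$, so
$$r\ln\frac r{A\lambda s}\ge(U-\gamma)\ln\frac U{2A\lambda s}\ge U\ln\frac U{2A\lambda s}-\frac U6\ge Uy .$$
Some vertex of $B$ therefore has impact at least $Uy/(\kappa\gamma)$. A greedy move then replaces $y$ by at most $y(1-1/(\kappa\gamma))$, and a forced move does not increase $y$.

Initially $y\le\lambda$. After $\lceil\kappa\gamma\ln\lambda\rceil$ greedy moves we thus have $y\le1$, that is, $U\le3eA\lambda s$. By Lemma 1 the total number of moves is at most
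$$\gamma+\lceil\kappa\gamma\ln\lambda\rceil+\gamma\Bigl(2+\ln\frac{3eA\lambda s}\gamma\Bigr)=\gamma\bigl((1+\kappa)\ln\lambda+\ln\ln\lambda+O(1)\bigr).\qquad∎$$

### 2.2 A matching example

The two phases of this proof cost $\kappa\ln\ln\Delta$ and $\ln\ln\Delta$. Both losses can occur on the same instance, against the same dominating set.

**Theorem 2.** *Fix $p\in(0,1/2]$. For every large $\Delta$ there is an oriented graph $D_0$ of maximum degree at most $\Delta$ with the following property. With probability tending to $1$ as $\Delta\to\infty$, over the reversals and the random tie-breaking, each of Greedy and Hybrid returns at least*
$$\bigl((1+\kappa)\ln\ln\Delta-O(\ln\ln\ln\Delta)\bigr)\,\gamma(D)$$
*vertices.*

We give a random construction here and analyze it in the Appendix. For a large integer $h$, put
$$J=2^h,\quad k=J^2,\quad L=\lfloor J/h^8\rfloor,\quad\eta=h^{-3},\quad\ell=\lfloor h\ln(J/h^3)\rfloor\le h^2 .$$
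A *gadget* consists of clients and servers. To *join* a server to a client means to put an arc from the server to the client in $D_0$. There are two kinds of clients.

- **Top clients** form layers $b=1,\dots,\ell$. Layer $b$ has $n_b=\lceil p^{-m_b}\rceil$ clients, where $m_b=\lfloor Je^{-(b-1)/h}\rfloor\ge h^3$.
- **Bottom clients** are integers. Put $t_0=kL$ and $t_j=t_{j-1}-\lceil t_{j-1}/k\rceil-h^2$, and let $\nu$ be the last index with $t_\nu\ge0$. The bottom clients are the members of the intervals $I_j=\{t_j+1,\dots,t_{j-1}\}$ for $1\le j\le\nu$.

There are three kinds of servers.

- **Class servers** form $k$ classes of $4^L$ servers each. All servers of class $c$ are joined to the bottom clients congruent to $c$ modulo $k$. Each client in layer $b$ independently picks $m_b$ distinct classes uniformly at random and is joined to all their servers.
- **Interval servers.** Each interval has $4^L$ servers of its own, joined to all its members.
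- **Decoys** have types $a=1,\dots,\ell$, with $2^J$ decoys of each type. A decoy of type $a$ is joined to each client of each layer $b\le a$ independently with probability $c_am_b/k$, where $c_a=1+(\ell-a+1)\eta$. Note that $1+\eta\le c_a\le1+1/h$.

A gadget has $Q=2^{\Theta(J)}$ vertices. The graph $D_0$ consists of $Q^2$ independent gadgets and $H=\lceil4\log_2Q\rceil$ *hubs*. Each hub has an arc to every server and to $10Q$ leaves of its own.

One well-chosen server from each class covers almost all the clients of a gadget. The algorithms instead clear the layers one at a time with about $\kappa k\ln J$ decoys, and they also occupy about $k\ln J$ interval servers.

## 3 Spin Glass Model and Belief Propagation

The spin glass model of [1] gives a dominating set $\Gamma$ the weight $z^{|\Gamma|}$, where $z=e^{-x}$. During decimation, occupied vertices are removed and the constraints of observed vertices are dropped. Put $\sigma_i=1$ if $i$ is unobserved and $\sigma_i=0$ otherwise.

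The belief-propagation equations [1, Eqs. (2), (3)] use two messages $q_{i\to j}^{c_i,c_j}$ and $q_{j\leftarrow i}^{c_j,c_i}$ on each arc $(i,j)$. Once these have been updated, the first does not depend on $c_j$, and the ratios
$$u_{ij}=\frac{q_{i\to j}^{1,0}}{q_{i\to j}^{0,0}},\qquad r_{ij}=\frac{q_{j\leftarrow i}^{0,1}+q_{j\leftarrow i}^{1,1}}{q_{j\leftarrow i}^{0,0}+q_{j\leftarrow i}^{1,0}}$$
satisfy $u_{ij}>0$ and $r_{ij}\ge1$. With $g_i=z\prod_{l\in\partial i^-}r_{il}$, the equations then read
$$u_{ij}=\frac{z\prod_{l\in\partial i^-\setminus j}r_{il}}{1-\sigma_i\prod_{k\in\partial i^+}(1+u_{ki})^{-1}},\qquad r_{ij}=\frac1{1-\sigma_j(1+g_j)^{-1}\prod_{k\in\partial j^+\setminus i}(1+u_{kj})^{-1}}.\tag{2}$$
The estimated odds that $i$ is occupied are
$$u_i=\frac{g_i}{1-\sigma_i\prod_{k\in\partial i^+}(1+u_{ki})^{-1}}.\tag{3}$$

BPD alternates between rounds, in which every message is updated, and steps, in which the unoccupied vertices with the highest odds are occupied. We allow any positive initial messages, any update order, and any number of vertices per step. We assume at least five rounds before the first step and at least one between steps. *Exact decimation* is the same procedure with $u_i$ replaced by the true odds in the spin glass model, conditioned on the vertices already occupied.

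**Theorem 3.** *Fix $p\in(0,1/2]$. For every large $N$ there is an oriented graph $D_0$ on $N$ vertices such that, with probability $1-o(1)$, we have $\gamma(D)=O(\ln N)$ while BPD and exact decimation both return $\Omega(\sqrt{N/\ln N})$ vertices for every $0<x\le\frac12\ln(N/\ln N)$. This remains true if GLR is run first.*

By Theorem 1, Hybrid returns only $O(\ln N\ln\ln N)$ vertices on these instances. The key to the proof is that, when in-degrees are large, decimation is a greedy algorithm with exponentially uneven weights. Put
$$\theta=\frac1{1+z},\qquad w_j=\theta^{|\partial j^+|},$$
with in-degrees taken in $D$.

**Lemma 3.** *Suppose that $w_j\le\sqrt\xi$ for all $j$, that $\theta^{|\partial j^+\cup\partial j'^+|}\le\xi$ for all $j\ne j'$, and that $N^2\sqrt\xi\le1/10$. At every step of BPD or exact decimation, each unoccupied vertex $i$ satisfies*
$$\ln(u_i/z)=\sum_{j\text{ covered by }i}\sigma_jw_j+O(N^3\xi).$$

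*Proof.* Write $\varepsilon=\sqrt\xi$. An unobserved vertex has lost none of its predecessors.

For BPD, each of the following bounds follows from the previous ones by (2), and it persists under all later updates and steps:

- after round one, $r_{ij}\ge1$ and $g_j\ge z$;
- after round two, $u_{ij}\ge z$;
- after round three, $r_{ij}\le(1-\varepsilon)^{-1}$;
- after round four, $u_{ij},g_j\le z(1-\varepsilon)^{-N}\le z(1+2N\varepsilon)$.

From then on, the term subtracted from $1$ in the formula for $r_{ij}$ lies between $\sigma_jw_j(1-2N^2\varepsilon)$ and $\sigma_jw_j$. One further round thus gives $\ln r_{ij}=\sigma_jw_j+O(N^2\xi)$. In the same way, the denominator of (3) contributes $\sigma_iw_i+O(N^2\xi)$ to $\ln u_i$. Summing at most $N$ terms proves the claim.

For exact decimation, select each unoccupied vertex other than $i$ independently with probability $1-\theta$. For unobserved $j$, let $E_j$ be the event that no selected vertex covers $j$. Let $E$ be the union of these events over the $j$ covered by $i$, and let $F$ be the event that none of the other $E_j$ occurs. The true odds are
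$$u_i=\frac{z\Pr(F)}{\Pr(F\setminus E)}=\frac z{1-\Pr(E\mid F)}.$$
We have $\Pr(E_j)=w_j$ if $i$ covers $j$, and $\Pr(E_j)\le w_j$ otherwise. For $j\ne j'$ we have $\Pr(E_j\cap E_{j'})\le\xi/\theta\le2\xi$. Hence $\Pr(F)\ge1-N\varepsilon$. By the Bonferroni inequalities, $\Pr(E\cap F)$ equals the sum in the statement up to $O(N^2\xi)$. That sum is at most $N\varepsilon$, and the claim follows. ∎

*Proof of Theorem 3.* Put
$$\omega=\sqrt{N\ln N},\quad d=\lfloor pN/4\rfloor,\quad s=\lceil24\omega\rceil,\quad n=\Bigl\lfloor\frac{pd}{4s}\Bigr\rfloor=\Theta\bigl(\sqrt{N/\ln N}\bigr).$$
The graph $D_0$ has $n$ pairs of clients $a_t,b_t$. Its other $N-2n$ vertices are servers, and they form an arbitrary tournament.

Among the servers choose two disjoint ordered pools of size $2d$. Join $a_t$ to the first $d+ts$ servers of the first pool, and $b_t$ to the first $d+ts$ servers of the second. In addition, give each pair $\lceil\omega\rceil$ private servers outside the pools, joined to both of its clients. There are enough servers, because $4d\le N/2$ and $n(\lceil\omega\rceil+2)\le N/2$.

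By Hoeffding's inequality and a union bound, the following hold in $D$ with probability $1-o(1)$.

1. The in-degrees of $a_t$ and $b_t$ are within $2\omega$ of $\bar p(d+ts+\lceil\omega\rceil)$.
2. Every server has in-degree at least $3d$, since each tournament edge points toward it with probability at least $p$.
3. Any two clients together have at least $(1-p^2)d-2\omega=\bar p(1+p)d-2\omega$ predecessors.
4. For each $t$, at least $\omega/5$ private servers cover both $a_t$ and $b_t$.

The first $\lceil2p^{-1}\ln N\rceil$ servers of each pool together miss any given vertex with probability at most $N^{-2}$. So $\gamma(D)=O(\ln N)$ with probability $1-o(1)$. GLR does nothing at the start, because all vertices are unobserved and have at least two predecessors.

Our range of $x$ gives $z\omega\ge\ln N$ and $zN\ge\omega$, and we have $\theta\le e^{-z/2}$. Take $\xi=\theta^{\bar p(1+p/2)d}$. By properties 1–3, Lemma 3 applies, and every server has weight at most $\xi$.

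Every client $j$ has in-degree at most $\bar p(1+p/4)d+O(\omega)$, so $\xi\le e^{-\Omega(\omega)}w_j$. The error term of Lemma 3 and the total weight of the servers are therefore $o(w_j)$, uniformly over clients $j$ and over $x$.

By property 1, a client of a later pair has in-degree larger by at least $\bar ps-4\omega\ge8\omega$. Its weight is thus smaller by a factor of at least $\theta^{-8\omega}\ge N^4$.

Suppose now that the unobserved clients are exactly those of pairs $t,\dots,n$. Write $w^+\ge w^-$ for the weights of $a_t$ and $b_t$. A vertex covering both has
$$\ln(u_i/z)\ge w^++w^--o(w^-),$$
while every other vertex has $\ln(u_i/z)\le w^++o(w^-)$. Only private servers of pair $t$ can cover both, and by property 4 at least $\omega/5$ of them do.

If the next step occupies more than $\omega/5$ vertices, the output already exceeds $n$. Otherwise the step occupies only private servers of pair $t$, and the unobserved clients become those of pairs $t+1,\dots,n$. By induction the output has at least $n$ vertices. ∎

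## 4 Conclusion

Random arc directions alone reduce the ratio of the greedy and hybrid algorithms from logarithmic to doubly logarithmic in $\Delta$, with leading constant exactly $1+\ln4$. BPD with a fixed re-weighting parameter has no comparable guarantee. Since its failure persists with exact marginals, estimating those marginals more accurately would not cure it.

Our examples are asymptotic and specially designed, so they do not contradict the experiments of [1] on sparse random digraphs. We have not determined the exact worst ratio of BPD, and Theorem 3 does not cover $x>\frac12\ln(N/\ln N)$. It would be interesting to know whether some larger choice of $x$ lets BPD match Theorem 1.

## Appendix: Proof of Theorem 2

Probabilities refer jointly to the construction, the reversals and the tie-breaking, and $h$ is large. Put
$$\pi_b=\bar p\,m_b/k,\qquad\Lambda=\lfloor J/(4h)\rfloor,\qquad K=\lceil(1+\kappa)kh\rceil .$$
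Then $h^3/(2k)\le\pi_b\le1/J$. A given class server covers a given client of layer $b$ with probability $\pi_b$. A decoy of type $a\ge b$ does so with probability $c_a\pi_b$. For a set $R$ of top clients, let $\mu(R)$ be the sum of the values $\pi_b$ of its members.

**Hubs.** With probability $1-o(1)$, every server is covered by a hub, since $Q^3p^H\le1/Q$. With probability $1-o(1)$, every hub also covers at least $3Q$ of its leaves. We assume both events.

All other vertices have impact at most $2Q$. While a hub is unoccupied, no greedy or forced move can occupy a leaf that it covers, so its impact stays at least $3Q$. Hence greedy moves occupy only hubs until all hubs are occupied. A forced move on account of a leaf, a hub or a server occupies a leaf or a hub.

Once the hubs are occupied, a client has impact at most $1$, and the impact of a server is the number of unobserved clients it covers.

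**The optimum.** In each class choose the first server that covers all bottom clients joined to the class, or the first server if there is none. The latter case has probability at most $(1-2^{-L})^{4^L}\le e^{-2^L}$.

This choice is independent of the arcs to top clients, so a client of layer $b$ is missed with probability $p^{m_b}$. The expected number of missed clients per gadget is at most $2\ell+kLe^{-2^L}\le3h^2$.

The chosen servers, the missed clients, and the at most $Q^2$ hubs and leaves form a dominating set. By Markov's inequality, with probability $1-o(1)$,
$$\gamma(D)\le(1+1/h)\,kQ^2 .\tag{4}$$

**Good gadgets.** Give each gadget a sequence of independent uniform orderings of its vertices. Its $t$-th greedy move takes the first maximizer in the $t$-th ordering. This realizes uniform tie-breaking if the gadget is first selected in proportion to its number of maximizers.

The *reference run* of a gadget uses the same orderings but only the decoys. It repeatedly occupies a decoy covering the most members of the set $R$ of unobserved top clients. It stops when $\mu(R)\le1$ or after $K$ moves. This run is independent of everything concerning the class servers.

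For a set $\Gamma$ of decoys, let $a(v)$ denote the type of $v$ and define
$$\rho_b=n_b\prod_{v\in\Gamma:\ a(v)\ge b}(1-c_{a(v)}\pi_b),\qquad W_a=\sum_{b\le a}\pi_b\rho_b .$$
Call a gadget *good* if it has the following five properties.

- **(a)** Every set of at most $\Lambda$ top clients is wholly covered by at least two decoys of type $\ell$. Each client of layer $b$ is covered by at least $(1+\eta/2)\pi_b2^J$ decoys of type $\ell$.
- **(b)** Every interval is wholly covered by at least two of its servers. Any two clients joined to the same class are both covered by at least two servers of that class.
- **(c)** Let $\Gamma$ be any set of at most $K$ decoys. It leaves at least $\rho_b/2-J^5$ clients of layer $b$ uncovered. A decoy of type $a$ outside $\Gamma$ covers between $(1-\eta/8)c_aW_a-J^5$ and $(1+\eta/8)c_aW_a+J^5$ of the uncovered top clients.
- **(d)** At every state of the reference run, each class server covers at most $(1+\eta/4)\mu(R)+8L/\eta$ members of $R$.
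- **(e)** If the reference run ends with $\mu(R)\le1$, each class is joined to fewer than $h^2$ members of the final set $R$.

Properties (a) and (b) hold if each of $e^{O(J^2)}$ binomial variables reaches $1-\eta/4$ times its mean. All these means are at least $2^{L/2}$. For the first part of (a) this follows from $k^{-\Lambda}\ge2^{-J/2}$, and for the intervals from $|I_j|\le L+h^2$. So (1) and a union bound suffice.

For (c), each count is a sum of independent indicators, with mean $\rho_b$ or $c_aW_a$. Apply (1) with $\delta=\eta/8$ and $t=J^4$ to the $e^{O(JK)}=e^{O(J^3h)}$ choices.

For (d) and (e), condition on the reference run. For (d), apply (1) with $\delta=\eta/4$ and $t=2L$ to the at most $(K+1)k4^L$ pairs of a state and a server. For (e), each of the $k$ counts has mean $\mu(R)/\bar p\le2$, and we use $\delta=1$ and $t=h^2-4$.

Altogether a gadget is good with probability at least $1-1/J$. By Markov's inequality, at least $(1-1/h)Q^2$ gadgets are good with probability $1-o(1)$. We now fix a good gadget.

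**Forced moves.** By (a) and (b), two clients that are covered by a common server are covered by two common servers. So a forced move on account of client $j$ is impossible while some server covers both $j$ and another unobserved client.

Such a move therefore observes no new client other than $j$. Moreover, $j$ must be the last unobserved top client or the last unobserved member of its interval. In particular, no vertex of the gadget is occupied before all the hubs are.

**The algorithms follow the reference run.** Suppose they have done so up to a state with $\mu(R)>1$. Then $|R|>J\ge\Lambda$ and all bottom clients are unobserved, so no forced move on account of a client is available. By the two parts of (a), the second by averaging, some decoy has impact at least
$$M=\max\{\Lambda,\ (1+\eta/2)\mu(R)\}.$$
By (d), a class server has impact at most
$$(1+\eta/4)\mu(R)+8L/\eta+L\le(1-\eta/8)M+9L/\eta<M,$$
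because $9L/\eta\le9J/h^5<\eta\Lambda/8$. An interval server has impact at most $L+h^2<\Lambda$. So the next move in the gadget agrees with the reference run.

If that run makes $K$ moves, the gadget receives at least $(1+\kappa)k\ln J$ vertices, which is enough. Assume from now on that it ends with $\mu(R)\le1$.

**Counting decoys.** Let $a<\ell$, and suppose the reference run picks a decoy of type $a'>a$. Since $2^J>K$, some decoy of type $a$ is still unoccupied. By (c),
$$(1+\eta/8)c_{a'}W_{a'}+2J^5\ge(1-\eta/8)c_aW_a .$$
We have $c_a-c_{a'}\ge\eta$, $W_{a'}\le W_a+n_{a+1}$ and $n_{a+1}\ge2^{h^3}\ge2J^5$. It follows that $\eta W_a/2\le4n_{a+1}$, and hence
$$\rho_a\le W_a/\pi_a\le16kn_{a+1}\le J^3n_{a+1}.$$
Thus only types at most $a$ are picked while $\rho_a>J^3n_{a+1}$.

Put $\tau_0=0$, and let $\tau_a$ be the first time at which $\rho_a\le J^3n_{a+1}$. This time exists, because at the end $|R|\le k$, and then (c) gives $\rho_a\le2(k+J^5)$.

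The first $\tau_{a-1}$ decoys have types below $a$, so $\rho_a=n_a$ at time $\tau_{a-1}$. Each move multiplies $\rho_a$ by at least $1-(1+1/h)\pi_a\ge e^{-(1+2/h)\pi_a}$. Also $m_a-m_{a+1}=(1-O(1/h))\,m_a/h$ and $m_a/h\ge h^2$. Therefore
$$\tau_a-\tau_{a-1}\ge\frac{(m_a-m_{a+1})\ln(1/p)-\ln(2J^3)}{(1+2/h)\,\bar p\,m_a/k}\ge\bigl(1-O(1/h)\bigr)\frac{\kappa k}h .$$
Summing over $a<\ell$ shows that at least $\kappa k(\ln J-O(\ln h))$ decoys are occupied.

**Counting interval servers.** When the reference run ends, all intervals are unobserved. Suppose that at some later time each interval is wholly observed or wholly unobserved, and let $I_j$ be the unobserved interval with the smallest index.

By (e), a class server has impact less than $\lceil t_{j-1}/k\rceil+h^2=|I_j|$. By (b), some interval server has impact $|I_j|$. So a greedy move in the gadget picks a decoy or an interval server. An interval server of maximum impact covers its whole interval, again by (b). A forced move observes no new bottom client. By induction, each of the $\nu$ intervals receives its own occupied server.

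The numbers $y_j=t_j+k(h^2+1)$ satisfy $y_j\ge(1-1/k)y_{j-1}$, with $y_0\ge kL$ and $y_{\nu+1}<k(h^2+1)$. Hence
$$\nu+1\ge(k-1)\ln\frac L{h^2+1}=k\bigl(\ln J-O(\ln h)\bigr).$$

**The ratio.** Every good gadget receives at least $k((1+\kappa)\ln J-O(\ln h))$ occupied vertices. Together with (4), this shows that both algorithms have ratio at least $(1+\kappa)\ln J-O(\ln h)$ with probability $1-o(1)$. By averaging, the same holds for some fixed outcome $D_0$ of the construction.

The graph $D_0$ has $2^{\Theta(J)}$ vertices. Given $\Delta$, take the largest $h$ for which this number is at most $\Delta$. Then $\ln J=\ln\ln\Delta+O(1)$ and $\ln h=\ln\ln\ln\Delta+O(1)$, which proves Theorem 2. ∎
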